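\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={6.4in,9.4in},centering]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\DeclareMathOperator{\lca}{lca}
\DeclareMathOperator{\cost}{cost}

\title{A short proof that the normalized equidistant\\ minimum evolution problem is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The clustering method UPGMA can be viewed as a greedy heuristic for the normalized equidistant minimum evolution (NEME) problem. Moulton, Spillner and Wu proved that finding an optimal binary tree for this problem is NP-hard, even for metrics on $n$ points with $O(\log n)$ distinct values. We give a short proof, based on finding the cheapest position of three leaves in a tree. It uses only the distances 1 and 2, and it extends to non-binary trees. We also give a short proof of their approximation theorem for metrics, with the factor $O(\log^2 n)$ improved to $2\lceil\log_2 n\rceil$.
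\end{abstract}

\section{Introduction}

Hierarchical clustering arranges a data set into nested clusters, which together form a rooted tree. A standard way to build such a tree, in phylogenetics and elsewhere, is average linkage or UPGMA~\cite{SM}. Starting from singletons, it repeatedly merges the two clusters whose average dissimilarity is smallest. Half the sum of these averages, taken over all merges, is the \emph{normalized equidistant minimum evolution} (NEME) score of the resulting binary tree. UPGMA minimizes the terms of this sum one at a time. Moulton, Spillner and Wu~\cite{MSW} introduced the problem of minimizing the whole sum and showed that it is NP-hard. The purpose of this paper is to give a simpler proof of their theorem.

\subsection{Related work}

The only earlier proof that we know of is the original one \cite[Theorem~8]{MSW}, a reduction from 4-coloring. It uses logarithmically many scales of distances to force a balanced backbone of logarithmic depth into every optimal tree. A further scale steers the vertices of the graph into four designated subtrees, and a last one encodes the edges. The same paper obtains an $O(\log^2 n)$-approximation for metrics \cite[Theorem~12]{MSW} by combining an algorithm for tree metrics with the embedding theorem of Fakcharoenphol, Rao and Talwar~\cite{FRT}.

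We borrow several devices from the work of Fiorini and Joret~\cite{FJ} on the \emph{balanced} minimum evolution problem, which has a different objective. They reduce from 3-coloring, pad the graph with isolated vertices, and add 1 to the off-diagonal entries of its adjacency matrix to obtain a metric. They also approximate metric instances by comparison with a minimum spanning tree. Edge-disjoint triangles that are cut in the top two levels of a tree appear in Dasgupta's hardness proof for another clustering objective~\cite{Das}, where heavy edges control the top split. Spanning trees were also used to approximate a hierarchical clustering objective by Eppstein~\cite{Epp}.

\subsection{Our results and organization}

Section~\ref{sec:prelim} contains the definitions. In Section~\ref{sec:hard} we prove that finding an optimal binary tree is NP-hard for metrics whose non-zero distances are all 1 or 2. This contains \cite[Theorem~8]{MSW}. The proof needs no backbone and no separation of scales, because of the following observation: a triangle contributes the least possible amount to the score only if its corners lie in three disjoint clusters that depend on the tree alone. If every triangle does so, these clusters form a 3-coloring. The only outside result used is the NP-hardness of 3-coloring.

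The next two sections are supplements. Section~\ref{sec:nonbinary} extends the hardness to arbitrary rooted trees, and Section~\ref{sec:approx} gives the approximation algorithm. We close with two questions in Section~\ref{sec:end}.

\section{Preliminaries}\label{sec:prelim}

We use the definitions of~\cite{MSW}. Let $X$ be a set of $n\ge2$ elements. A \emph{dissimilarity} is a symmetric map $D:X\times X\to\mathbb R$ that is zero on the diagonal, and a \emph{metric} is a dissimilarity that obeys the triangle inequality. Let $\mathbf R_X$ be the set of rooted trees with leaf set $X$ in which the root has one child, the \emph{top vertex}, and every \emph{interior} vertex (neither the root nor a leaf) has at least two children. Let $\mathbf{BR}_X\subseteq\mathbf R_X$ be the set of \emph{binary} trees, in which every interior vertex has exactly two children.

The \emph{cluster} $X_v$ of a vertex $v$ is the set of leaves descending from it, and the \emph{parts} of an interior vertex $v$ are the clusters of its children. We write $k(v)$ for the number of parts of $v$, and $N(v)$ for the number of pairs $\{x,y\}\subseteq X$ whose lowest common ancestor $\lca(x,y)$ is $v$.

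The NEME score $\sigma_D(T)$ is the total length of $T$ when real edge lengths are fitted to $D$ by least squares, subject to every root-to-leaf path having length~0. Choosing such lengths amounts to choosing a real height $h(v)$ for each interior vertex, with the root and the leaves at height~0. The total length is then $\sum_v(k(v)-1)h(v)$. Leaves $x$ and $y$ are at distance $2h(\lca(x,y))$, so in the best fit $2h(v)$ is the mean of $D$ over the $N(v)$ pairs with lowest common ancestor $v$. Hence, as in~\cite{MSW},
\begin{equation}\label{eq:score}
2\sigma_D(T)=\sum_{\{x,y\}\in\binom X2}w(\lca(x,y))\,D(x,y),
\qquad\text{where } w(v)=\frac{k(v)-1}{N(v)}.
\end{equation}
If $v$ has just two parts $A$ and $B$, then $w(v)=1/(|A||B|)$. In every tree, the coefficients in~\eqref{eq:score} add up to
\begin{equation}\label{eq:sum}
\sum_v\bigl(k(v)-1\bigr)=n-1.
\end{equation}
The \emph{NEME problem} asks, for a rational dissimilarity $D$ and a rational number $p$, whether some $T\in\mathbf R_X$ has $\sigma_D(T)\le p$. Its binary version asks the same about $\mathbf{BR}_X$.

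\section{The binary NEME problem is NP-hard}\label{sec:hard}

We reduce from 3-coloring, which is NP-complete~\cite{GJS}.

\smallskip
\noindent\textsc{Input}: A simple graph $G=(V,E)$ with at least one edge.

\noindent\textsc{Question}: Can $V$ be colored with three colors so that adjacent vertices get different colors?
\smallskip

Define the \emph{cost} of a 3-element set $\{x,y,z\}\subseteq X$ in a tree $T$ by
\[
\cost_T(\{x,y,z\})=w(\lca(x,y))+w(\lca(x,z))+w(\lca(y,z)).
\]
Suppose, for example, that $T$ splits $X$ into $A$ and $B\cup C$, and then splits $B\cup C$ into $B$ and~$C$. If these sets have sizes $a,b,c$, then a set with one element in each of them has cost
\[
f(a,b,c)=\frac{2}{a(b+c)}+\frac1{bc}.
\]
In this section and the next, $n$ is a multiple of 8. Let $\mu$ be the minimum of $f(a,b,c)$ over positive integers with $a+b+c=n$. We need only rough information about this minimum.

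\begin{lemma}\label{lem:f}
We have $\mu<18/n^2$. Every minimizer $(a,b,c)$ satisfies $a,b,c>n/18$ and $b+c>n/2$.
\end{lemma}

\begin{proof}
First, $\mu\le f(n/4,3n/8,3n/8)=160/(9n^2)<18/n^2$. The bound on $a,b,c$ now follows from $f(a,b,c)>1/(n\min\{a,b,c\})$. Finally, $b+c\le n/2$ would give $f(a,b,c)\ge 8/n^2+16/n^2>\mu$.
\end{proof}

\begin{lemma}\label{lem:triple}
Let $T\in\mathbf{BR}_X$. Every 3-element subset of $X$ has cost at least $\mu$. Moreover, $X$ has a partition into three classes such that every 3-element subset of cost $\mu$ meets all three classes.
\end{lemma}

\begin{proof}
Name the three elements $x,y,z$ so that $v=\lca(y,z)$ lies strictly below $u=\lca(x,y)=\lca(x,z)$. Let $A\ni x$ and $Y\ni y,z$ be the parts of $u$, and let $B\ni y$ and $C\ni z$ be the parts of $v$. Since $|A|\le n-|Y|$ and $|C|\le|Y|-|B|$,
\[
\cost_T(\{x,y,z\})=\frac2{|A||Y|}+\frac1{|B||C|}
\ \ge\ f\bigl(n-|Y|,\,|B|,\,|Y|-|B|\bigr)\ \ge\ \mu.
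\]
If the cost equals $\mu$, then $X=A\cup Y$ and $Y=B\cup C$, and Lemma~\ref{lem:f} gives $|Y|>n/2$. So $u$ is the top vertex, and $v$ is its child with the larger cluster. Thus $\{A,B,C\}$ is a partition of $X$, and it is the same for all subsets of cost $\mu$. (If no subset has cost $\mu$, any partition will do.)
\end{proof}

We now describe the reduction. For each edge $e=\{x,y\}$ of $G$, take a new element $z_e$ and put $t_e=\{x,y,z_e\}$. Let $W=V\cup\{z_e:e\in E\}$, and add dummy elements to $W$ to obtain a set $X$ of size $n=24|W|$. For distinct $x,y\in X$, put
\[
D(x,y)=\begin{cases}2&\text{if $\{x,y\}\subseteq t_e$ for some $e\in E$,}\\ 1&\text{otherwise.}\end{cases}
\]
This is a metric because $2\le1+1$. No pair lies in two of the sets $t_e$, so \eqref{eq:score} and \eqref{eq:sum} give, for every $T\in\mathbf R_X$,
\begin{equation}\label{eq:red}
2\sigma_D(T)=n-1+\sum_{e\in E}\cost_T(t_e).
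\end{equation}

\begin{lemma}\label{lem:red}
The graph $G$ is 3-colorable if and only if some $T\in\mathbf{BR}_X$ satisfies
\[
2\sigma_D(T)\le n-1+|E|\,\mu .
\]
\end{lemma}

\begin{proof}
Suppose that $T$ satisfies the inequality. By \eqref{eq:red} and Lemma~\ref{lem:triple}, every $t_e$ has cost exactly $\mu$. The partition in Lemma~\ref{lem:triple} therefore separates the two ends of every edge, and so it gives a 3-coloring of $G$.

Conversely, take a 3-coloring of $G$ and give each $z_e$ the color that is missing from the ends of $e$. Let $(a,b,c)$ be a minimizer of $f$. By Lemma~\ref{lem:f} we have $a,b,c>|W|$, so we can color the dummy elements in such a way that the color classes $A,B,C$ have sizes $a,b,c$. Let $T$ be any binary tree that has $A$, $B$, $C$ and $B\cup C$ among its clusters. Every $t_e$ has cost $f(a,b,c)=\mu$ in $T$, and \eqref{eq:red} gives the inequality.
\end{proof}

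The metric $D$ can be built in polynomial time, and $\mu$ can be found by trying the $O(n^2)$ choices of $(a,b,c)$. Given an optimal binary tree, we can evaluate its score by \eqref{eq:score} and use Lemma~\ref{lem:red} to decide whether $G$ is 3-colorable. This proves our main result.

\begin{theorem}\label{thm:main}
It is NP-hard to find a tree in $\mathbf{BR}_X$ of minimum NEME score, even when the input is a metric in which any two distinct points are at distance 1 or 2.
\end{theorem}

\section{Allowing non-binary trees}\label{sec:nonbinary}

The minimum score over $\mathbf R_X$ can be smaller than the minimum over $\mathbf{BR}_X$ \cite[Lemma~5]{MSW}, so hardness of the unrestricted problem requires an argument. The same reduction works, and only Lemma~\ref{lem:triple} has to be revisited.

\begin{lemma}\label{lem:general}
The conclusions of Lemma~\ref{lem:triple} hold for every $T\in\mathbf R_X$.
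\end{lemma}

\begin{proof}
Let $v$ be an interior vertex whose parts have sizes $n_1\ge\dots\ge n_k$, with sum $s$. Then
\begin{equation}\label{eq:w}
\text{(a)}\quad w(v)\ge\frac{2k}{s^2},
\qquad\qquad
\text{(b)}\quad w(v)\ge\frac1{n_1(s-n_1)},
\end{equation}
and (b) is strict if $k\ge3$. Indeed, (a) follows from $2N(v)=s^2-\sum_i n_i^2\le s^2-s^2/k$. For (b), note that
\[
N(v)\le\sum_{j=2}^k(j-1)n_1n_j\le(k-1)n_1(s-n_1),
\]
where the last inequality is strict if $k\ge3$.

Now consider a 3-element set of cost at most $\mu$. If its three pairs had the same lowest common ancestor, that vertex would have at least three parts, and (a) would give a cost of at least $18/n^2>\mu$. We can therefore define $x,y,z,u,v$ as in the proof of Lemma~\ref{lem:triple}, and the cost is $2w(u)+w(v)$.

Let $Y$ be the part of $u$ that contains $X_v$. If $|Y|\le n/2$, then (a) gives a cost of at least $8/n^2+16/n^2>\mu$. Hence $|Y|>n/2$, and $Y$ is the largest part of $u$. Let $B$ be a largest part of $v$. By (b),
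\begin{align*}
\mu\ \ge\ 2w(u)+w(v)
&\ \ge\ \frac2{|Y|(|X_u|-|Y|)}+\frac1{|B|(|X_v|-|B|)}\\
&\ \ge\ f\bigl(n-|Y|,\,|B|,\,|Y|-|B|\bigr)\ \ge\ \mu.
\end{align*}
Equality holds throughout. So the cost is exactly $\mu$, both $u$ and $v$ have two parts, $X_u=X$ and $X_v=Y$. As before, the partition $\{X\setminus Y,\,B,\,Y\setminus B\}$ depends only on $T$, and $x,y,z$ lie in different classes.
\end{proof}

The proof of Lemma~\ref{lem:red} now applies with $\mathbf R_X$ in place of $\mathbf{BR}_X$. Since \eqref{eq:score} shows that the NEME problem is in NP, we obtain the following.

\begin{theorem}\label{thm:general}
The NEME problem is NP-complete, even for metrics in which any two distinct points are at distance 1 or 2.
\end{theorem}

\section{Approximating the NEME score for metrics}\label{sec:approx}

The next theorem strengthens \cite[Theorem~12]{MSW} and avoids metric embeddings. The lower bound in its proof comes from the observation in \cite[Section~3]{MSW} that twice the score of a binary tree is an average of lengths of spanning trees. The upper bound starts from the classical tree-doubling heuristic for the traveling salesman problem (see, e.g.,~\cite{RSL}).

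\begin{theorem}\label{thm:approx}
Given a metric $D$ on a set $X$ of $n\ge2$ elements, one can find in time $O(n^2)$ a tree $T\in\mathbf{BR}_X$ with
\[
\sigma_D(T)\le2\lceil\log_2n\rceil\cdot\min\{\sigma_D(T'):T'\in\mathbf{BR}_X\}.
\]
\end{theorem}

\begin{proof}
Compute a minimum spanning tree of $(X,D)$, and let $L$ be its length. Given any $T'\in\mathbf{BR}_X$, join the two parts of each interior vertex by a shortest edge between them. By induction on the clusters, these edges form a spanning tree of $X$. Each is no longer than the average distance between the two parts that it joins, so $L\le2\sigma_D(T')$ by~\eqref{eq:score}.

List the points as $x_1,\dots,x_n$ in the order in which a depth-first traversal of the minimum spanning tree first visits them. The traversal uses each edge twice, so by the triangle inequality the path $P=x_1x_2\cdots x_n$ has length at most $2L$. Build $T$ by recursively cutting the list into two intervals whose sizes differ by at most one. The whole construction takes time $O(n^2)$.

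Each cluster of $T$ spans a subpath of $P$. By the triangle inequality, the average distance between its two parts is at most the length of that subpath. Clusters at the same depth span disjoint subpaths, so each depth contributes at most $2L$ to $2\sigma_D(T)$. Interior vertices occur at $\lceil\log_2n\rceil$ depths. Hence $\sigma_D(T)\le\lceil\log_2n\rceil L\le2\lceil\log_2n\rceil\,\sigma_D(T')$.
\end{proof}

\section{Concluding remarks and open problems}\label{sec:end}

The number of distances in Theorems~\ref{thm:main} and~\ref{thm:general} cannot be lowered: if all distinct points are equally far apart, then all trees have the same score by~\eqref{eq:sum}.

Two questions about approximation are left open by our arguments. The first is whether the binary problem for metrics has a constant-factor approximation algorithm, as the balanced minimum evolution problem does~\cite{FJ}. The second is whether it is NP-hard to approximate within some fixed factor greater than~1. Our reduction does not show this, because for an optimal tree the term $n-1$ in~\eqref{eq:red} dominates the part that depends on the graph.

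\end{document}
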